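# Quadratic Neural Networks Attain Their Euclidean Distance Degree over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandr, Duan and Montúfar measure the cost of certifying a polynomial classifier by the Euclidean distance (ED) degree of its decision boundary. This degree counts complex critical points. Only real ones can be nearest points, so one may hope for a smaller real bound. We show that for the square activation there is none. For every depth, every choice of widths and every number of classes, we construct an open set of real networks for which all complex critical points are real, simultaneously on every locus where two or more logits agree. For activation degree $d\ge3$ this fails for some architectures, but it holds for binary classifiers on $\mathbb R^n$ with hidden widths at least $n(d-1)$. We also find the leading term of the expected real count at infinite width and arbitrary depth, which shows that the known $O(d^{n/2})$ bound for shallow networks is sharp.

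*MSC classes:* 14P05, 14N10, 90C23, 60G15, 68T07

## 1 Introduction

The robustness radius of a classifier at a test point is the distance from that point to the decision boundary. For a polynomial network with a smooth boundary, it can be found by listing the critical points of the distance and keeping the nearest real one. Alexandr, Duan and Montúfar (2026), cited below as ADM, turn this into a certification method. They propose the number of complex critical points, the ED degree, as the measure of its complexity.

Their work also suggests that this measure is pessimistic. For shallow Gaussian networks of infinite width, they bound the expected number of real critical points by $O(d^{n/2})$, while the ED degree has order $d^n$. This leaves two questions:

1. Does the architecture force some critical points to be non-real, so that a bound below the ED degree holds for all generic real weights?
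2. Can the bound on the expected real count be lowered?

There are reasons to expect a positive answer to the first. Networks of a given architecture form a thin family among all polynomials of their degree. Narrow layers make their boundaries singular at infinity. Moreover, a squaring layer has real preimages only over one orthant.

We answer both questions negatively, the first for every architecture with square activation. The main step is to build a single layer, with no spare neurons, for which a whole triangular array of optimization problems has the largest possible number of real solutions. Such layers can be stacked at separated scales without losing any solution, even when the widths decrease.

### 1.1 Contributions

- In Section 3.1, we state the main result: every architecture with square activation attains its ED degree over the reals (Theorem 3.1). The same networks have only real solutions to their multiclass KKT equations (Corollary 3.3).
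- In Section 3.2, we describe the extremal layer (Proposition 3.5), the rule for composing layers (Proposition 3.7), and the matching complex upper bound (Proposition 3.8).
- In Section 3.3, we transfer the lower bound to activations such as GELU and SiLU (Corollary 3.9) and treat monomials of higher degree (Proposition 3.10).
- In Section 4, we determine the leading term of the expected real ED degree for shallow and deep networks of infinite width (Theorem 4.1).

### 1.2 Related Works

**Complex critical points.** The ED degree was introduced by Draisma et al. (2016). ADM compute it for shallow networks, for networks at least as wide as their input, and for networks that narrow to width one. For other widths they give numerical values. Our induction uses critical points of linear functions on affine sections, whose complex counts are the sectional linear optimization degrees of Maxim et al. (2022). The counts for a single layer agree with the degrees of quadratic programming found by Nie and Ranestad (2009).

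**Fully real problems.** The closest earlier result known to us is due to Piene, Riener and Shapiro (2021, Proposition 4.3). By smoothing a line arrangement, they obtain a plane curve of degree $D$ with $D^2$ real normals through a point. Their smoothing ranges over all curves of that degree, a freedom that a fixed architecture does not offer. Producing real solutions by degenerating quadrics toward flags is a classical idea; see Ronga, Tognoli and Vust (1997) and Sottile (2011). The use of separated scales is in the spirit of Viro's patchworking.

**Lower bounds for networks.** Composing oscillating functions of one variable gives many linear regions (Montúfar et al., 2014) and many components of decision regions (Bianchini and Scarselli, 2014). We use this device in Proposition 3.10. Lezeau and Lotz (2026) construct shallow sigmoid networks whose real Gauss fibres have the optimal order in the width.

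**Random critical points.** Gayet and Welschinger (2016) express the expected number of critical points of a fixed function on a random hypersurface through determinants of random symmetric matrices. Di Lillo (2025) counts the unconstrained critical points of deep Gaussian networks on a sphere. Section 4 applies these methods to the distance problem.

## 2 Critical Systems of a Classifier

**Notation.** We write $[k]=\{1,\dots,k\}$ and $d_\xi(x)=\sum_i(x_i-\xi_i)^2$. The Jacobian matrix of a map $F$ is $J_F$. We abbreviate $(F_1,\dots,F_j)$ by $F_{\le j}$, and similarly for $F_{<j}$.

### 2.1 Networks and Tie Loci

A network with architecture $(n,h_1,\dots,h_s,k)$ and activation degree $d$ is a map
$$f_\theta=A_s\circ\sigma\circ A_{s-1}\circ\cdots\circ\sigma\circ A_0:\mathbb R^n\to\mathbb R^k .$$
Here $\sigma$ raises each coordinate to the power $d$, and the $\ell$-th hidden layer has $h_\ell\ge1$ coordinates. The parameter $\theta$ lists the coefficients of the affine maps $A_\ell$.

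**Definition 2.1.** Let $S=\{c_0,\dots,c_j\}\subseteq[k]$ with $j\ge1$, and put $g_l=f_{\theta,c_l}-f_{\theta,c_0}$ for $l\in[j]$. The *tie locus* of $S$ is $\mathcal V_S^\theta=\{x\in\mathbb C^n:g(x)=0\}$. Its *critical system* at the test point $\xi$ is
$$g(x)=0,\qquad x-\xi+J_g(x)^\top\lambda=0,\qquad (x,\lambda)\in\mathbb C^n\times\mathbb C^j. \tag{1}$$

For generic $(\theta,\xi)$, the number of solutions is the ED degree of $\mathcal V_S^\theta$. The case $|S|=2$ is the decision boundary studied by ADM.

### 2.2 Nondegenerate Critical Points

Let $\varphi,g_1,\dots,g_j$ be real $C^2$ functions. A *nondegenerate critical point* of $\varphi$ on $\{g=0\}$ is a **real** point of this set at which $J_g$ has rank $j$ and the restriction of $\varphi$ has a Morse critical point. In dimension zero only the rank condition is required. These points correspond bijectively to the real nonsingular solutions of the Lagrange equations.

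We use two standard facts throughout.

- *Invariance.* The notion is unchanged by a change of coordinates, by multiplying $g$ by an invertible smooth matrix, and by composing $\varphi$ with a smooth univariate function of nonzero derivative.
- *Persistence.* By the implicit function theorem, finitely many nondegenerate critical points survive, and move continuously, under perturbations of $(\varphi,g)$ that are $C^2$-small near them.

## 3 Maximal Real ED Degree

### 3.1 Square Activation

For $i,j\ge1$ put
$$T_{ij}=2^j\binom{i-1}{j-1},$$
which vanishes for $j>i$. Given an architecture, define
$$N^{(0)}_j=\begin{cases}1&j\le n,\\0&j>n,\end{cases}\qquad N^{(\ell)}_j=\sum_{i=1}^{h_\ell}N^{(\ell-1)}_i\,T_{ij},\qquad N_j=N^{(s)}_j. \tag{2}$$

**Theorem 3.1.** *Fix any architecture $(n,h_1,\dots,h_s,k)$ with $k\ge2$ and square activation.*

1. *For generic $\theta$, every tie locus $\mathcal V_S^\theta$ has ED degree $N_{|S|-1}$.*
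2. *For every bounded set $\Xi\subset\mathbb R^n$, there is a nonempty open set of real parameters $\theta$ with the following property. For all $\xi\in\Xi$ and all $S$, system (1) has exactly $N_{|S|-1}$ complex solutions, and all of them are real and nonsingular.*

The proof is in Appendix A.4. Since the set of parameters is open, no genericity assumption can exclude these networks.

**Example 3.2.** The table evaluates (2) on the six quadratic architectures in Table 1 of ADM. The column $N_1$ agrees with their numerical complex counts. By Theorem 3.1, all entries of a row are attained by real points of a single network with $k\ge4$ classes.

| $n$ | Hidden widths | $N_1$ | $N_2$ | $N_3$ |
|---|---|---|---|---|
| 3 | 3, 2 | 36 | 48 | 0 |
| 4 | 4, 3 | 128 | 352 | 256 |
| 4 | 4, 2 | 64 | 96 | 0 |
| 5 | 5, 3 | 260 | 800 | 640 |
| 3 | 3, 2, 2 | 168 | 192 | 0 |
| 3 | 3, 3, 2 | 328 | 448 | 0 |

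ADM also consider projection onto the part of the boundary between classes $c$ and $c'$ where no other logit is larger. Dropping $\theta$ from the notation, its KKT equations are
$$x-\xi+\lambda\nabla(f_{c'}-f_c)+\sum_{i\ne c,c'}\mu_i\nabla(f_i-f_c)=0,\qquad f_{c'}=f_c,\qquad \mu_i(f_i-f_c)=0\quad(i\neq c,c').$$

**Corollary 3.3.** *For the networks and test points in Theorem 3.1(2), these equations have only real solutions, for every pair $c\ne c'$.*

Indeed, each solution solves (1) for $S=\{c,c'\}\cup\{i:\mu_i\ne0\}$.

**Remark 3.4.** For the shallow architecture $(n,n,j+1)$, recursion (2) gives $N_j=2^j\binom nj$. This is the algebraic degree of a generic quadratic program with $j$ quadratic equality constraints (Nie and Ranestad, 2009). That degree is therefore attained by real critical points, even with a strictly convex objective and simultaneously diagonalizable constraints.

### 3.2 The Construction

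Even for two classes, the induction has to count critical points on all the nested loci $\{F_{\le i}=0\}$ of an intermediate layer $F$. The following layer is designed for this purpose.

**Proposition 3.5.** *For every $m\ge1$ there are real linear forms $z_1,\dots,z_m$ on $\mathbb R^m$, quadratic forms $Q_1,\dots,Q_m$ in the real span of $z_1^2,\dots,z_m^2$, and real numbers $b_1,\dots,b_m$ with the following property. Put*
$$G_j(y_1,\dots,y_{m+1})=Q_j(y_1,\dots,y_m)-b_jy_{m+1}^2 .$$
*For all $1\le j\le i\le m$, the function $y_i$ has at least $T_{ij}$ nondegenerate critical points on*
$$\{y\in\mathbb R^i:\ G_{\le j}(y_1,\dots,y_i,1,0,\dots,0)=0\}.$$

The map $y\mapsto G(y,1)$ is computed by one hidden layer of $m$ squaring neurons. The proof adds one neuron at a time and realizes the identity
$$T_{m+1,j+1}=2T_{mj}+T_{m,j+1}. \tag{3}$$
The new neuron creates two sheets. On each sheet the old critical points persist, which gives the first term. The second term comes from new critical points at a much larger scale.

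**Example 3.6.** For $m=2$, take $Q_1=(y_1-y_2)^2-4y_1^2$, $Q_2=y_1^2$ and $b_1=b_2=1$. The equation $Q_1(y_1,1)=0$ has the $T_{11}=2$ roots $-1$ and $1/3$. The function $y_2$ has $T_{21}=2$ critical points on $Q_1=1$, at $12y_1^2=1$. The system $Q_1=Q_2=1$ has $T_{22}=4$ real solutions.

**Proposition 3.7.** *Let $F:\mathbb R^n\to\mathbb R^m$ be polynomial, with $m\le n$. Suppose that $d_\xi$ has at least $r_i$ nondegenerate critical points on $\{F_{\le i}=0\}$ for each $i\in[m]$. After arbitrarily small changes of $\xi$ and of the constant terms of $F$, there is a diagonal matrix $\Lambda$ for which $F'=G(\Lambda F,1)$ has the following property. For each $j\in[m]$, the function $d_\xi$ has at least $\sum_{i=1}^m r_iT_{ij}$ nondegenerate critical points on $\{F'_{\le j}=0\}$.*

An intersection count shows that this procedure misses no complex solution.

**Proposition 3.8.** *For square activation and arbitrary complex $\theta,\xi$, system (1) has at most $N_j$ nonsingular solutions.*

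### 3.3 Other Activations

**Corollary 3.9.** *Let $\phi$ be an activation that is $C^2$ near a point $t_0$ with $\phi'(t_0)=0$ and $\phi''(t_0)\ne0$. For every architecture, there are a network with activation $\phi$ and a test point with at least $N_{|S|-1}$ nondegenerate critical points on every tie locus.*

This follows from Theorem 3.1 and persistence, by the standard approximation
$$\frac{2\,(\phi(t_0+\epsilon t)-\phi(t_0))}{\epsilon^2\phi''(t_0)}\longrightarrow t^2\qquad(\epsilon\to0).$$
The convergence is in $C^2$ on compact sets, and the rescalings are absorbed by the affine layers. GELU and SiLU satisfy the hypothesis at their minima.

For higher monomials, reality imposes a condition on the width.

**Proposition 3.10.** *Let $d\ge2$, $k=2$ and $D=d^s$. If $h_\ell\ge n(d-1)$ for all $\ell$, then on a nonempty open set of real pairs $(\theta,\xi)$ the number of nondegenerate critical points equals the generic ED degree $D\sum_{i=0}^{n-1}(D-1)^i$. For $n=s=1$, the condition $h_1\ge d-1$ is also necessary.*

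Thus the square is the only nonlinear monomial for which every architecture attains its ED degree over the reals.

## 4 Expected Real ED Degree

We now turn to the second question. Put $K_0(x,x')=1+x^\top x'/n$. Define $K_\ell(x,x')=\mathbb E[u(x)^du(x')^d]$, where $u$ is the centered Gaussian field with kernel $K_{\ell-1}$. Let $f$ be the centered Gaussian field with kernel $K_s$. For $s=1$ this is the model of ADM. For $s>1$ it is the infinite-width model with biases in the first layer only.

Let $\mathcal N$ be the number of real critical points of $d_\xi$ on $\{f=0\}$, and set
$$\alpha=\Big(\frac{d^2}{2d-1}\Big)^{s},\qquad \kappa=\frac{2d-1}{2d-3},\qquad M=\sqrt\kappa\,W+\sqrt{\kappa-1}\,\zeta I_{n-1}.$$
Here $W$ is a GOE matrix of size $n-1$, with variance $2$ on the diagonal and $1$ off it, and $\zeta$ is an independent standard normal variable. An empty determinant equals $1$.

**Theorem 4.1.** *For fixed $n$ and $\xi$, uniformly in $d\ge2$ and $s\ge1$,*
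$$\mathbb E\,\mathcal N=\frac{2^{(1-n)/2}\,\mathbb E|\det M|}{\Gamma\big(\frac{n+1}2\big)}\;\alpha^{n/2}+O\big(\alpha^{(n-1)/2}\big).$$

Since $\kappa\in[1,3]$, the leading coefficient lies between two positive constants depending only on $n$. For $s=1$ and $d\to\infty$ we get $\mathbb E\mathcal N=\Theta(d^{n/2})$, so the exponent in Theorem 3.11 of ADM cannot be lowered.

The square-root relation between real and complex counts does not extend to growing depth. For $d=2$ the expected count has order $(4/3)^{ns/2}$. By Theorem 3.1, networks of width $n$ reach the full ED degree, which has order $2^{ns}$.

## 5 Conclusion

For square activation, the ED degree is exactly the largest number of nondegenerate real critical points that an architecture allows. A smaller bound must use information about the weights, as the Gaussian average does.

Our examples use widely separated scales, and we make no claim that training produces them. They bound from below the work of methods that enumerate real critical points, but not the running time of arbitrary verifiers. For $d\ge3$, it remains open exactly which architectures attain their ED degree over the reals.

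## References

- Y. Alexandr, H. Duan and G. Montúfar (2026). Robustness verification of polynomial neural networks. arXiv:2602.06105.
- J.-M. Azaïs and M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields.* Wiley.
- M. Bianchini and F. Scarselli (2014). On the complexity of neural network classifiers: a comparison between shallow and deep architectures. *IEEE Trans. Neural Netw. Learn. Syst.* 25.
- S. Di Lillo (2025). Critical points of random neural networks. arXiv:2505.17000.
- J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. Thomas (2016). The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* 16.
- D. Gayet and J.-Y. Welschinger (2016). Betti numbers of random real hypersurfaces and determinants of random symmetric matrices. *J. Eur. Math. Soc.* 18.
- S. Kleiman (1974). The transversality of a general translate. *Compositio Math.* 28.
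- P. Lezeau and M. Lotz (2026). Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370.
- L. Maxim, J. I. Rodriguez, B. Wang and L. Wu (2022). Linear optimization on varieties and Chern–Mather classes. arXiv:2208.09073.
- G. Montúfar, R. Pascanu, K. Cho and Y. Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS.*
- J. Nie and K. Ranestad (2009). Algebraic degree of polynomial optimization. *SIAM J. Optim.* 20.
- R. Piene, C. Riener and B. Shapiro (2021). Return of the plane evolute. arXiv:2110.11691.
- B. Reznick (2013). On the length of binary forms. In *Quadratic and Higher Degree Forms.* Springer.
- F. Ronga, A. Tognoli and T. Vust (1997). The number of conics tangent to five given conics: the real case. *Rev. Mat. Univ. Complut. Madrid* 10.
- F. Sottile (2011). *Real Solutions to Equations from Geometry.* American Mathematical Society.

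## Appendix A. Networks with Square Activation

### A.1 Proof of Proposition 3.5

We first construct the forms $z_l$ and $Q_j$ so that the following conditions hold.

- **(A$_j$)**, for $1\le j\le m$. The function $y_m$ has at least $T_{mj}$ nondegenerate critical points with $y_m\ne0$ on $\{Q_{<j}=0,\ Q_j=1\}$.
- **(B$_{ij}$)**, for $1\le j\le i<m$. The function $y_i$ has at least $T_{ij}$ nondegenerate critical points on $\{y\in\mathbb R^i:Q_{\le j}(y,1,0,\dots,0)=0\}$.

For $m=1$, take $z_1=y_1$ and $Q_1=y_1^2$.

Suppose the forms are given on $\mathbb R^m$. On $\mathbb R^{m+1}$, add the linear form $z=y_m-y_{m+1}$ and use $(y,z)\in\mathbb R^m\times\mathbb R$ as coordinates. For a large number $\beta$, put
$$\gamma_l=\beta^{\,3^{m-l}}\quad(l\in[m]),\qquad R_j=\sum_{l=j}^m\frac{\gamma_l}{\gamma_j}\,Q_l .$$
Then $\gamma_j=\gamma_{j+1}^3$. As $\beta\to\infty$, we have $\gamma_j\to\infty$ and $R_j\to Q_j$. Define
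$$\widetilde Q_1=z^2-\sum_{l=1}^m\gamma_lQ_l,\qquad \widetilde Q_{j+1}=Q_j\quad(j\in[m]).$$
These forms lie in the span of $z_1^2,\dots,z_m^2,z^2$. For $j\le m$, an invertible linear change of equations turns $\widetilde Q_{\le j}=0$ into
$$Q_{<j}(y)=0,\qquad z^2=\gamma_jR_j(y). \tag{4}$$
We verify each of the finitely many new conditions for all sufficiently large $\beta$.

**Case 1: (B$_{ij}$) with $i<m$.** The slice has $y_{m+1}=0$, so $z=y_m$. The last equation of (4) becomes $R_j-y_m^2/\gamma_j=0$, and its left side tends to $Q_j$. The old condition (B$_{ij}$) and persistence give the claim.

**Case 2: (B$_{mj}$).** The hyperplane $z=\sqrt{\gamma_j}$ cuts the cone (4) in $\{Q_{<j}=0,\ R_j=1\}$. By the old condition (A$_j$), the function $y_m$ has $T_{mj}$ nondegenerate critical points there, with $y$ bounded as $\beta\to\infty$. In particular, $y_m\ne\sqrt{\gamma_j}$ at these points.

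Where $y_m\ne\sqrt{\gamma_j}$, the central projection
$$(y,z)\longmapsto\frac{(y,z)}{y_m-\sqrt{\gamma_j}}$$
is an injective local diffeomorphism from this hyperplane to the hyperplane $y_{m+1}=1$. It multiplies the homogeneous equations (4) by a nonvanishing function. It pulls $y_m$ back to $y_m/(y_m-\sqrt{\gamma_j})$, which has nonzero derivative in $y_m$. Invariance gives the required $T_{mj}$ points.

**Case 3: (A$_1$).** The form $Q_1$ is nonsingular. Otherwise, translating a critical point from the old condition (A$_1$) along the kernel of $Q_1$ would give a line of critical points, contradicting nondegeneracy.

Substitute $y=w/\sqrt{\gamma_1}$. The constraint $\widetilde Q_1=1$ tends to $z^2-Q_1(w)=1$, and the objective $y_{m+1}=y_m-z$ tends to $-z$. This limit has the critical points $(w,z)=(0,\pm1)$. They are nondegenerate because $Q_1$ is nonsingular, and their critical values are nonzero. Persistence gives $T_{m+1,1}=2$ points.

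**Case 4: (A$_{m+1}$).** The equations are $Q_{<m}=0$, $Q_m=1$ and $z^2=\beta$. Each point from the old condition (A$_m$) gives two regular solutions, with $y_{m+1}=y_m\mp\sqrt\beta\ne0$. This yields $2T_{mm}=T_{m+1,m+1}$ points.

**Case 5: (A$_{j+1}$) with $1\le j<m$.** Write $a=\sqrt{\gamma_{j+1}}$ and $R=R_{j+1}$. The equations are
$$Q_{<j}(y)=0,\qquad Q_j(y)=1,\qquad z^2=a^6+a^2R(y).$$
For $\varepsilon=\pm1$, consider the sheet $z=\varepsilon\sqrt{a^6+a^2R(y)}$ over the region where the radicand is positive. On it the objective is $y_{m+1}=-\varepsilon a^3+\psi_\varepsilon(y)$, where
$$\psi_\varepsilon(y)=y_m-\frac{\varepsilon R(y)}{a\big(1+\sqrt{1+R(y)/a^4}\big)} .$$
We find critical points at two scales.

*Bounded $y$.* As $\beta\to\infty$, we have $\psi_\varepsilon\to y_m$ in $C^2$ on compact sets. The old condition (A$_j$) gives $T_{mj}$ nondegenerate critical points on each of the two sheets.

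*$y$ of order $a$.* Put $y=aw$. The constraints become $Q_{<j}(w)=0$ and $Q_j(w)=a^{-2}$. Moreover,
$$\frac{\psi_\varepsilon(aw)}a=w_m-\frac{\varepsilon R(w)}{1+\sqrt{1+R(w)/a^2}}\longrightarrow w_m-\frac\varepsilon2Q_{j+1}(w)$$
in $C^2$ on compact sets. The limiting constraint set is the cone $\{Q_{\le j}=0\}$. Where $Q_{j+1}>0$, write its points uniquely as $w=rv$, with $r>0$, $Q_{\le j}(v)=0$ and $Q_{j+1}(v)=1$. The limiting objective is then
$$r\,v_m-\varepsilon r^2/2 .$$

Let $v^*$ be one of the $T_{m,j+1}$ points from the old condition (A$_{j+1}$). The cone equations have full rank along the ray through $v^*$. Since $v_m^*\ne0$, we may take $\varepsilon=\operatorname{sign}v^*_m$ and $r=|v^*_m|$. Then $(r,v^*)$ is critical. Its Hessian is block diagonal, with blocks $-\varepsilon$ and $r$ times the Hessian of $v_m$ at $v^*$, so it is nondegenerate. Distinct points $v^*$ give distinct points $w\ne0$. Persistence therefore gives $T_{m,j+1}$ critical points with $\|y\|$ of order $a$.

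The two families are disjoint for large $\beta$. At all their points, $y_{m+1}=-\varepsilon a^3+O(a)\ne0$. By (3), their total number is $T_{m+1,j+1}$. This completes the induction.

**Choice of biases.** For $i<m$, the assertion of the proposition is (B$_{ij}$) and does not involve $b$. For $i=m$, it concerns the set $\{Q_l=b_l\text{ for }l\le j\}$. Take $b_l=\eta^{m-l}$ with $\eta>0$, and substitute $y=\sqrt{b_j}\,w$. The equations become $Q_l(w)=\eta^{j-l}$, which tend to those of (A$_j$) as $\eta\to0$. By persistence, one small $\eta$ works for all $j$. ∎

### A.2 Proof of Proposition 3.7

Set $F_{m+1}=1$. For each $i$, mark $r_i$ of the given critical points and say that they have *type $i$*. Such a point $x^*$ satisfies
$$\xi=x^*+\sum_{l\le i}\lambda_l\nabla F_l(x^*).$$
We first arrange that, at every marked point of type $i$,
$$\lambda_i\ne0\qquad\text{and}\qquad F_{i+1}(x^*)\ne0 . \tag{5}$$

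Consider the points $x+\sum_{l<i}\lambda_l\nabla F_l(x)$, with $x$ a regular point of $\{F_{\le i}=0\}$. They form a smooth image of a manifold of dimension $(n-i)+(i-1)=n-1$, hence a null set. Moving $\xi$ slightly off these null sets gives the first condition.

Next, for $i=1,\dots,m-1$ in turn, add a small constant to $F_{i+1}$ so that it vanishes at no marked point of type $i$. This does not move the points of type at most $i$. By persistence, it preserves the other marked points and the inequalities already obtained. So (5) holds. In particular, marked points of different types are distinct.

For small $\tau>0$, let $\Lambda$ have diagonal entries $\tau^{2(l-m-1)}$, $l\in[m]$. Fix a marked point $x^*$ of type $i$, and let $j\le i$. The functions $v_l=F_l/F_{i+1}$, $l\le i$, vanish at $x^*$ and have independent differentials there. Complete them to analytic coordinates $(v,w)\in\mathbb R^i\times\mathbb R^{n-i}$ centered at $x^*$, and rescale:
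$$v_l=\tau^{2(i+1-l)}y_l,\qquad w=\tau\omega .$$

Dividing the vector $(\Lambda F,1)$ by its nonzero $(i+1)$-st entry gives
$$\big(y_1,\dots,y_i,\ 1,\ \tau^2F_{i+2}/F_{i+1},\ \tau^4F_{i+3}/F_{i+1},\dots\big).$$
Since $G$ is homogeneous, the equations $F'_{\le j}=0$ are equivalent to the vanishing of $G_{\le j}$ at this vector. As $\tau\to0$, these equations converge in $C^2$ on compact sets of $(y,\omega)$ to
$$G_{\le j}(y,1,0,\dots,0)=0 .$$

Let $H$ be the Hessian of $d_\xi|_{v=0}$ at $w=0$. It is nonsingular by hypothesis. The Taylor expansion of $d_\xi$ has no linear term in $w$, and its coefficient of $v_i$ is $\rho=-2\lambda_iF_{i+1}(x^*)\ne0$. Hence, in the same sense,
$$\tau^{-2}\big(d_\xi-d_\xi(x^*)\big)\longrightarrow\rho\,y_i+\tfrac12\,\omega^\top H\omega .$$

By Proposition 3.5, the limiting problem has at least $T_{ij}$ nondegenerate critical points, with $\omega=0$. They persist for small $\tau$, and in the original coordinates they converge to $x^*$. The families belonging to different marked points are therefore disjoint. There are finitely many marked points and values of $j$, so one small $\tau$ works for all of them. Summing gives the claim. ∎

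### A.3 Proof of Proposition 3.8

For a polynomial map $F:\mathbb C^n\to\mathbb C^q$, let $C_j(F)$ be the largest number of nonsingular solutions of
$$L(F(x))=0,\qquad x-\xi+J_F(x)^\top E\lambda=0. \tag{6}$$
The maximum is over all $\xi$, all affine maps $L:\mathbb C^q\to\mathbb C^j$, and all $E\in\mathbb C^{q\times j}$. It is finite by Bézout's theorem. System (1) has this form with $F=f_\theta$.

Three properties are immediate:

- $C_j(\mathrm{id})\le1$, because the system is then linear.
- $C_j(F)=0$ for $j>q$, because $E$ then has a kernel.
- $C_j(A\circ F)\le C_j(F)$ for affine $A$, because $A$ can be absorbed into $L$ and $E$.

In view of (2), it suffices to prove
$$C_j(\sigma\circ F)\le\sum_{i=1}^qC_i(F)\,T_{ij}. \tag{7}$$

Fix a system (6) for $\sigma\circ F$. Put
$$g=L\circ\sigma,\qquad B(y)=J_\sigma(y)^\top E,\qquad \Psi(x,p)=x-\xi+J_F(x)^\top p .$$
The system reads $g(y)=0$ and $\Psi(x,p)=0$, with $y=F(x)$ and $p=B(y)\lambda$. A small change in the constant term of $L$ loses no nonsingular solution and ensures $g(F(\xi))\ne0$. Then $p\ne0$ at every solution. Define
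$$X=\{(x,p):\ \Psi=0,\ \operatorname{rank}J_\Psi=n,\ p\ne0\},$$
$$Y=\{(y,[\lambda])\in\mathbb C^q\times\mathbb P^{j-1}:\ g(y)=0,\ \operatorname{rank}J_g(y)=j,\ B(y)\lambda\ne0\}.$$
These varieties are empty or smooth, of pure dimensions $q$ and $q-1$. They map to the $(2q-1)$-dimensional space $\mathbb P^q\times\mathbb P^{q-1}$ by
$$\pi_X(x,p)=(F(x),[p]),\qquad\pi_Y(y,[\lambda])=(y,[B(y)\lambda]).$$

Normalizing $\lambda$ by $p=B(y)\lambda$ maps their fibre product continuously and injectively into the solution set. By the chain rule, every nonsingular solution satisfies both rank conditions. It therefore comes from an isolated point of the fibre product.

For $i\in[q]$, let $u_i$ be the number of preimages under $\pi_X$ of a generic product of linear spaces $\mathbb P^{q-i}\times\mathbb P^{i-1}$. Let $v_i$ be the number of preimages under $\pi_Y$ of a generic $\mathbb P^i\times\mathbb P^{q-i}$. These are the bidegrees of the two image cycles, whose intersection number is $\sum_iu_iv_i$.

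By Kleiman's (1974) theorem, generic translates under $\mathrm{PGL}_{q+1}\times\mathrm{PGL}_q$ intersect in the expected dimension, and transversally when the sources are smooth. After a generic translation of $\pi_Y$, the fibre product thus has $\sum_iu_iv_i$ points. An isolated zero of a square holomorphic system cannot disappear under a small perturbation. Taking the translation near the identity shows that the original fibre product has at most $\sum_iu_iv_i$ isolated points.

The preimages counted by $u_i$ are transversal. They are nonsingular solutions of a system (6) for $F$ with $i$ multipliers, so $u_i\le C_i(F)$.

The preimages counted by $v_i$ are isolated solutions in $\mathbb P^i\times\mathbb P^{j-1}$ of $j$ equations of bidegree $(2,0)$ and $i-1$ equations of bidegree $(1,1)$. By the multihomogeneous Bézout theorem, $v_i$ is at most the coefficient of $a^ib^{j-1}$ in $(2a)^j(a+b)^{i-1}$. That coefficient is $T_{ij}$, which proves (7). ∎

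### A.4 Proof of Theorem 3.1

**Hidden layers.** Put $m_\ell=\min\{n,h_1,\dots,h_\ell\}$. Then $N_j^{(\ell)}=0$ for $j>m_\ell$, and the sum in (2) may be stopped at $i=m_\ell$.

Start with $F^{(0)}(x)=x$. Each locus $\{F^{(0)}_{\le i}=0\}$ is linear and has one nondegenerate critical point. At step $\ell$, keep the first $m_\ell$ coordinates of $F^{(\ell-1)}$ and apply Proposition 3.7 to obtain $F^{(\ell)}$. This uses $m_\ell\le h_\ell$ squaring neurons, and the others receive zero weights. Truncations, constant shifts and $\Lambda$ are absorbed by the affine layers.

After $s$ steps we have a test point and a map $F=F^{(s)}$ with at least $N_j$ nondegenerate critical points on $\{F_{\le j}=0\}$, for every $j\le m_s$.

**Output layer.** For small $t>0$, define the logits
$$f_c=\sum_{i=1}^{m_s}(tc)^iF_i,\qquad c\in[k].$$
Let $S=\{c_0,\dots,c_j\}$ with $j\le m_s$. For $l\in[j]$, consider the divided difference of $u\mapsto\sum_iu^iF_i$ at the nodes $tc_0,\dots,tc_l$. It equals $F_l+O(t)$, coefficientwise in $x$. These $j$ divided differences are an invertible linear transform of the differences $f_{c_l}-f_{c_0}$.

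By persistence, one small $t$ gives at least $N_{|S|-1}$ real nonsingular solutions of (1) for all such $S$. For larger $S$, this number is zero. By persistence again, all these lower bounds hold on a nonempty open set $\Omega$ of real pairs $(\theta,\xi)$.

**No other solutions.** For generic output biases, $0$ is a regular value of the map $g$ in (1), by Sard's theorem. Then $\mathcal V_S^\theta\times\mathbb C^j$ is empty or smooth of dimension $n$. A generic $\xi$ is a regular value of the map $(x,\lambda)\mapsto x+J_g^\top\lambda$ on this variety. The exceptional pairs $(\theta,\xi)$ form a constructible null set, so they lie in a proper algebraic subset $Z$, which we take to cover all $S$.

Off $Z$, all solutions are nonsingular, and Proposition 3.8 bounds their number by $N_j$. Hence on the nonempty open set $\Omega\setminus Z$ there are exactly $N_j$ solutions, all real. This set is Zariski dense, so $N_j$ is the generic count. This proves part 1.

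Finally, $\Omega\setminus Z$ contains the product of an open set of parameters with a ball around some point $\xi_0$. Choose $\delta>0$ so that $\xi_0+\delta\,\Xi$ lies in that ball. Precomposing networks with $x\mapsto\xi_0+\delta x$ is a homeomorphism of the parameter space. It matches the solutions of the critical systems and preserves their reality and nonsingularity. This proves part 2. ∎

## Appendix B. Higher Activation Degree

### B.1 Proof of Proposition 3.10

**A univariate network.** Expanding cosines into exponentials gives
$$\sum_{a=0}^{d-1}(-1)^a\cos^d\Big(\vartheta-\frac{\pi a}d\Big)=2^{1-d}d\cos d\vartheta .$$
Divide by $\cos^d\vartheta$ and put $u=\tan\vartheta$. Then
$$\sum_{a=0}^{d-1}(-1)^a\Big(\cos\frac{\pi a}d+u\sin\frac{\pi a}d\Big)^d=2^{1-d}d\,\operatorname{Re}\,(1+\mathrm iu)^d .$$
The term $a=0$ is constant, so the left side uses $d-1$ neurons. The right side has only simple real roots. Its degree is $d$ for even $d$ and $d-1$ for odd $d$. In the odd case, a small change in the coefficient of the term $a=1$ adds one large real root. In both cases, $d-1$ neurons compute a polynomial $p$ of degree $d$ with $d$ simple real roots.

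If a polynomial $P$ has only simple real roots, then so does $P(Cp(u))$ for large $C$. Hence $s$ layers of width $d-1$ compute a polynomial $P$ of degree $D$ with $D$ simple real roots. Translate the input so that $P(0)=0$. By Rolle's theorem, $P'$ has $D-1$ simple real roots, and $P$ is nonzero at each of them.

**The classifier.** Run $n$ copies in parallel. Put $y_l=x_l/t^l$, take $\xi=0$, and let the logit difference be
$$g=\epsilon^{n+1}+\sum_{l=1}^n\epsilon^lP(y_l).$$
The critical equations are $g=0$ and $t^{2l}y_l+\lambda\epsilon^lP'(y_l)=0$ for $l\in[n]$. Fix $i\in[n]$, substitute $\lambda=t^{2i}\mu$, and divide equation $l$ by $t^{2\min(l,i)}$. At $t=0$ the system becomes
$$y_l=0\ \ (l<i),\qquad \mu P'(y_l)=0\ \ (l>i),\qquad g=0,\qquad y_i+\mu\epsilon^iP'(y_i)=0 .$$

Choose each $y_l$ with $l>i$ among the roots of $P'$. Then $g=0$ reads $P(y_i)=-\epsilon(c+O(\epsilon))$, where $c=P(y_{i+1})\ne0$ if $i<n$, and $c=1$ if $i=n$. For small fixed $\epsilon>0$, this equation has $D$ simple nonzero real roots. Each determines $\mu\ne0$. The Jacobian is triangular and nonsingular in the order $y_{<i},y_{>i},y_i,\mu$.

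We obtain $D(D-1)^{n-i}$ solutions, which persist for small $t>0$. Different values of $i$ give different points, because $i$ is the index of the first nonzero coordinate of the limit $y$. The total is $D\sum_{i=0}^{n-1}(D-1)^i$, and these solutions persist on an open set of $(\theta,\xi)$. By Proposition 3.8 of ADM, this total is the generic ED degree whenever all $h_\ell\ge n$. Removing a proper algebraic subset gives the claim.

**Necessity for $n=s=1$.** The ED degree is $d$, and attaining it requires the logit difference to have $d$ distinct real roots. Its homogenization is a real linear combination of $h_1+1$ powers of real linear forms. By a theorem of Sylvester (see Reznick, 2013), a real binary form that is not a multiple of a single $d$-th power has at most as many real linear factors as there are terms in any such combination. Hence $d\le h_1+1$. ∎

## Appendix C. Expected Real ED Degree

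### C.1 Proof of Theorem 4.1

**An isotropic field.** Identify $x\in\mathbb R^n$ with the point
$$p=(p',p_0)=\frac{(x/\sqrt n,\,1)}{\sqrt{1+\|x\|^2/n}}$$
of the open hemisphere $S^n_+$. For standard normal variables $u,v$ with correlation $\rho$, let $\Phi(\rho)=\mathbb E[u^dv^d]/\mathbb E[u^{2d}]$. By homogeneity of the activation, the normalized field $g=f/\sqrt{K_s(x,x)}$ has covariance $\Phi_s(\langle p,q\rangle)$, where $\Phi_s$ is the $s$-fold iterate of $\Phi$. This covariance is polynomial, so $g$ is smooth.

Gaussian integration by parts gives $\partial_\rho\mathbb E[u^dv^d]=d^2\,\mathbb E[u^{d-1}v^{d-1}]$. Therefore
$$\Phi'(1)=\frac{d^2}{2d-1},\qquad\Phi''(1)=\frac{d^2(d-1)^2}{(2d-1)(2d-3)}=\kappa\,\Phi'(1)\big(\Phi'(1)-1\big).$$
The chain rule and induction give $\Phi_s'(1)=\alpha$ and $b:=\Phi_s''(1)=\kappa\alpha(\alpha-1)$.

Differentiate the covariance in normal coordinates at $p$. The gradient has law $N(0,\alpha I_n)$ and is independent of the pair $(g,H)$, where $H$ is the Hessian. Also,
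$$\mathbb E[gH_{ij}]=-\alpha\delta_{ij},\qquad \mathbb E[H_{ij}H_{kl}]=b(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+(b+\alpha)\delta_{ij}\delta_{kl}.$$
Conditioning on $g=0$ replaces $b+\alpha$ by $b+\alpha-\alpha^2=(\kappa-1)\alpha(\alpha-1)$. The restriction of $H$ to any hyperplane of the tangent space then has the law of $\sqrt{\alpha(\alpha-1)}\,M$.

**The Kac–Rice integral.** Away from $\xi$, foliate $S^n_+$ by the level sets of $d_\xi$. Let $\nu$ be the unit normal to the leaves, $\nabla_T$ the gradient along them, and $\mathrm{II}_p$ their second fundamental form.

Almost surely $g(\xi)\ne0$. The vector $(g,\nabla g)$ has a bounded density in $\mathbb R^{n+1}$, so almost surely it has no zero. Thus $\mathcal N$ counts the zeros of $(g,\nabla_Tg)$. In local frames this is a smooth nondegenerate Gaussian field with $n$ components, so the Kac–Rice formula applies; see Azaïs and Wschebor (2009, Chapter 6) for both facts. The formula expresses the expected number of zeros as the integral of the density at zero times the conditional mean of the absolute Jacobian determinant.

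The density at zero is $(2\pi)^{-n/2}\alpha^{-(n-1)/2}$. At a zero, the differential of $g$ is normal to the leaf, so the absolute Jacobian determinant is
$$|\partial_\nu g|\,\big|\det\big(H|_T+\partial_\nu g\;\mathrm{II}_p\big)\big| .$$
With $\eta$ standard normal and independent of $M$, we obtain
$$\mathbb E\,\mathcal N=(2\pi)^{-n/2}\sqrt\alpha\int_{S^n_+}\mathbb E\Big[|\eta|\,\big|\det\big(\sqrt{\alpha-1}\,M+\eta\,\mathrm{II}_p\big)\big|\Big]\,\mathrm dp . \tag{8}$$

**The curvature terms.** The leaves are level sets of $p_0/\|\sqrt n\,p'-p_0\xi\|$. On the closed hemisphere with $\xi$ removed, this function is smooth and has no critical point. Hence $\mathrm{II}_p$ is bounded outside any neighborhood of $\xi$. Near $\xi$, the function $d_\xi$ has a nondegenerate minimum, so $\|\mathrm{II}_p\|=O(1/\operatorname{dist}(p,\xi))$. It follows that $\int_{S^n_+}\|\mathrm{II}_p\|^r\,\mathrm dp<\infty$ for $0\le r\le n-1$.

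Expand the determinant in (8) by multilinearity. All moments of $M$ are bounded uniformly for $\kappa\in[1,3]$. The terms containing $\mathrm{II}_p$ therefore contribute $O(\alpha^{(n-1)/2})$, and
$$\mathbb E\,\mathcal N=(2\pi)^{-n/2}\sqrt\alpha\,(\alpha-1)^{(n-1)/2}\operatorname{vol}(S^n_+)\;\mathbb E|\eta|\;\mathbb E|\det M|+O\big(\alpha^{(n-1)/2}\big).$$
Substituting $\operatorname{vol}(S^n_+)=\pi^{(n+1)/2}/\Gamma(\frac{n+1}2)$ and $\mathbb E|\eta|=\sqrt{2/\pi}$ gives the theorem. ∎
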